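# Computing maximal Krylov bases in the time of matrix multiplication by Euclidean elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix over a field, and let $\omega>2$ be a feasible exponent for matrix multiplication. Neiger, Pernet and Villard showed that the maximal Krylov basis generated by $A$ and $m\in O(n)$ vectors can be computed in $O(n^\omega\log\log n)$ field operations. They obtained $O(n^\omega)$ when $m\in O(n/\log(n)^c)$ for a suitable constant $c$. We give a short proof of the deterministic bound $O(n^\omega)$ for all $m\in O(n)$, which contains both statements. It rests on one recursive elimination procedure for polynomial matrices, a unimodular variant of the kernel algorithm of Zhou, Labahn and Storjohann, which we prove in full. The only algorithms taken from the literature are fast multiplication and Gaussian elimination over the base field.

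**Keywords.** Krylov iteration; polynomial matrices; kernel basis; Euclidean algorithm.

## 1 Introduction

We give a simple deterministic reduction of Krylov basis computation to matrix multiplication. Let $\mathbb F$ be any field, $A\in\mathbb F^{n\times n}$, and $U=[u_1\ \cdots\ u_m]\in\mathbb F^{n\times m}$. A tuple $d\in\mathbb N^m$ defines the *Krylov matrix*

$$K_d(A,U)=[\,u_1\ \ Au_1\ \cdots\ A^{d_1-1}u_1\mid\cdots\mid u_m\ \ Au_m\ \cdots\ A^{d_m-1}u_m\,].$$

Write $\operatorname{Orb}(A,U)$ for the span of all the vectors $A^iu_j$. Among the tuples $d$ for which $K_d(A,U)$ is a basis of this space, take the lexicographically largest. Its entries are the *maximal indices*, and its Krylov matrix is the *maximal Krylov basis*.

For $m\in O(n)$, Keller-Gehrig [7] computes this basis in $O(n^\omega\log n)$ operations. Neiger, Pernet and Villard [11, Thm. 4.1] lower this to $O(n^\omega\log\log n)$, and to $O(n^\omega)$ if $m\in O(n/\log(n)^c)$ for a certain constant $c>0$. We prove that **$O(n^\omega)$ operations suffice for all $m\in O(n)$** (Theorem 3.3). As in [11], we assume $\omega>2$.

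The proof in [11] calls on four algorithmic results for polynomial matrices: minimal kernel bases [18], Hermite diagonals [9] (which need column bases [16]), high-order lifting [14], and partial linearization [5]. It adds two algorithms for unbalanced truncations, and a Keller-Gehrig phase followed by a merge. The proof below invokes none of these results. It also needs no theory of minimal or reduced bases, since it only tracks upper bounds on degrees.

*Overview of the approach.* In a polynomial matrix with $r$ rows, the leading coefficients of all but $r$ columns can be cancelled by unimodular column operations, as in Euclid's algorithm. Repeating this makes most of the surplus columns vanish. We then split the rows in two halves and recurse. This gives a kernel basis. Because every transformation is unimodular, the $1\times1$ matrices at the leaves of the recursion are also the diagonal entries of a triangular form (Section 2).

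One call to this procedure yields the maximal indices (Section 3.1). For the iterates we follow [11] and expand a fraction

$$ST^{-1}=(I-xA)^{-1}U=\sum_{i\ge0}x^iA^iU .$$

At most $n/k$ of its columns are needed to order $k$ or more. Each time the order doubles, we use the same procedure to remove the finished columns from the fraction. The denominator then stays small enough for plain Newton iteration (Section 3.2). Section 4 lists some consequences, and Section 5 proves two short lemmas used by the procedure.

*Relation to earlier work.* The shape of the recursion and its degree bound are due to Zhou, Labahn and Storjohann [18]. Neiger and Pernet [10] showed that this recursion incurs no factor logarithmic in the dimension, and it has been extended to return a rank profile [8]. It uses approximant bases, which are not unimodular. Our cancellation step is the approximant algorithm of [1, 4] run on reversed polynomials. Reversal is a known way of obtaining unimodular transformations from such algorithms [2, 17].

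The link between Krylov indices and triangular forms is classical [6] and is the one used in [11]. Halving a dimension while doubling a degree is also a familiar principle [4, 7, 10], recently used by Villard for division-free characteristic polynomials [15].

To our knowledge, two points are new. The first is that the unimodular variant returns the triangular diagonal at no extra cost. This removes the column basis computation, which [10, Sec. 1.4] identifies as the source of logarithmic factors in [9]. The second is the use of a shrinking fraction in place of high-order lifting.

*Computational model.* We count arithmetic operations and zero tests in $\mathbb F$. We fix $\omega>2$ such that $\rho\times\rho$ matrices can be multiplied in $O(\rho^\omega)$ operations. We use two standard facts about matrices whose dimensions are in $O(\rho)$.

* **(F1)** Over $\mathbb F$, inverses and reduced row echelon forms cost $O(\rho^\omega)$ [12, Chap. 2]. The echelon form gives the *column rank profile*, which is the set of columns not in the span of the preceding ones. It also expresses every other column in terms of the profile columns that precede it.
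* **(F2)** Over $\mathbb F[x]$, a product in degree $O(\sigma)$ costs $O(\rho^\omega\sigma^{\omega/2})$. This is a weak form of the bound of [3], which is quasi-linear in $\sigma$. If $T(0)$ is invertible, the Newton iteration $Q\leftarrow Q(2I-TQ)$ therefore gives $T^{-1}\bmod x^\sigma$ within the same bound.

*Notation.* The sum of an integer tuple $s$ is $|s|$, and $s$ is *positive* if all its entries are at least $1$. An integer used in place of a tuple stands for a constant tuple. Subtuples and submatrices are written $s_J$, $F_{J,*}$ and $F_{*,J}$. Matrices may be empty, and $\deg 0=-\infty$. A square matrix is *unimodular* if it is invertible over $\mathbb F[x]$.

## 2 Kernel basis and pivots

### 2.1 Degree bounds

We say that a polynomial matrix $F=(f_{ij})$ has *type* $(a,b)$, for integer tuples $a$ and $b$, if

$$\deg f_{ij}\le b_j-a_i\qquad\text{for all } i,j.$$

We use the following immediate properties without further comment.

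* The product of matrices of types $(a,b)$ and $(b,e)$ has type $(a,e)$.
* Adding the same integer to $a$ and $b$ does not change the condition.
* Type $(1,s)$ means that column $j$ has degree less than $s_j$. That column is zero if $s_j\le0$.
* If $a$ is positive, type $(a,b)$ implies type $(1,b)$.

The next two lemmas are proved in Section 5. Throughout, $\rho$, $\sigma$ and $D$ are powers of two, with $1\le\rho\le D$ and $\sigma\ge1$.

**Lemma 2.1 (product).** *Let $F$ and $G$ have dimensions at most $4\rho$ and types $(1,s)$ and $(s,t)$, where $s$ and $t$ are positive and $|s|,|t|\le2D$. Then $FG$ can be computed in $O((\rho D)^{\omega/2})$ operations.*

**Lemma 2.2 (cancellation).** *Let $F\in\mathbb F[x]^{r\times c}$ have type $(1,s)$, with $r,c\le4\rho$. In $O(\rho^\omega\sigma^{\omega/2})$ operations one can compute a tuple $t\ge s$ with $|t|\le|s|+r\sigma$, and a unimodular matrix $V$ of type $(s,t)$, such that $FV$ has type $(1,t-\sigma)$.*

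### 2.2 Pivots

A *kernel basis* of $F\in\mathbb F[x]^{r\times c}$ is a matrix whose columns form a basis of the module $\{v\in\mathbb F[x]^c: Fv=0\}$. It has $c-\operatorname{rank}F$ columns. The $i$th *pivot* of $F$ is a generator, defined up to a nonzero constant, of the ideal

$$\{F_{i,*}v\ :\ v\in\mathbb F[x]^c,\ \ F_{1,*}v=\dots=F_{i-1,*}v=0\}.$$

**Lemma 2.3.**

1. *Let $[V_1\ V_2]$ be unimodular with $FV_2=0$, and let $G=FV_1$. Then $F$ and $G$ have the same pivots. If $N$ is a kernel basis of $G$, then $[V_1N\ \ V_2]$ is one of $F$.*
2. *Let $G=\left[\begin{smallmatrix}G_1\\G_2\end{smallmatrix}\right]$, and let $N_1$ and $N_2$ be kernel bases of $G_1$ and $G_2N_1$. Then $N_1N_2$ is a kernel basis of $G$. The pivots of $G$ are those of $G_1$ followed by those of $G_2N_1$.*

*Proof.* For (1), every $v$ is uniquely $V_1y+V_2z$ with $y,z$ polynomial, and then $Fv=Gy$. For (2), every $v$ with $G_1v=0$ is uniquely $N_1y$, and then $G_2v=(G_2N_1)y$. ∎

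### 2.3 Algorithm Eliminate

The parameter $D$ stays fixed during the recursion.

> **Algorithm 1.** $\mathtt{Eliminate}_D(F,s,\rho)$
>
> **Input:** $F\in\mathbb F[x]^{r\times c}$ of rank $r$ and type $(1,s)$, where $s$ is positive, $|s|\le D$, $r\le\rho$ and $c\le4\rho$.
>
> **Output:** $(N,w,h)$, where $N$ is a kernel basis of $F$ of type $(s,w)$, the tuple $w$ is positive with $|w|\le|s|$, and $h$ lists the pivots of $F$.
>
> 1. If $r=0$, return $(I_c,\ s,\ ())$.
> 2. Set $\sigma\leftarrow D/\rho$, and compute $(V,t)$ by Lemma 2.2.
> 3. Set $J\leftarrow\{j:t_j>\sigma\}$, $\ Z\leftarrow\{j:t_j\le\sigma\}$, $\ G\leftarrow FV_{*,J}$, $\ s'\leftarrow t_J-\sigma$.
> 4. If $\rho=1$, return $(V_{*,Z},\ t_Z,\ (g_{11}))$.
> 5. Split $G=\left[\begin{smallmatrix}G_1\\G_2\end{smallmatrix}\right]$ into blocks of at most $\rho/2$ rows.
> 6. $(N_1,w',h')\leftarrow\mathtt{Eliminate}_D(G_1,\ s',\ \rho/2)$.
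> 7. $(N_2,w'',h'')\leftarrow\mathtt{Eliminate}_D(G_2N_1,\ w',\ \rho/2)$.
> 8. Return $\big([V_{*,J}(N_1N_2)\ \ V_{*,Z}],\ \ (w''+\sigma,\ t_Z),\ \ (h',h'')\big)$.

**Proposition 2.4.** *Algorithm 1 meets its specification and takes $O((\rho D)^{\omega/2})$ operations.*

*Proof.* We use induction on $\rho$, and may assume $r\ge1$. Positivity of $w$ will follow from the type of $N$, since $s$ is positive and a basis has no zero column.

As $FV$ has type $(1,t-\sigma)$, we have $FV_{*,Z}=0$. Hence $G$ has rank $r$, and it has type $(1,s')$ with $s'$ positive. Write $\#J=r+\kappa$, where $\kappa\ge0$. The bound $|t|\le|s|+r\sigma$ becomes

$$|s'|+\kappa\sigma+|t_Z|\ \le\ |s|\ \le\ \rho\sigma. \tag{1}$$

Here $|s'|>0$, and $|t_Z|\ge0$ because $t\ge s$. Therefore $|s'|\le D$ and $\kappa<\rho$.

If $\rho=1$, then $r=1$ and $\kappa=0$, so $G$ is a nonzero $1\times1$ matrix. Its kernel is zero and its pivot is $g_{11}$. Line 4 is correct by Lemma 2.3(1) and Eq. (1).

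If $\rho>1$, then $G$ has $r+\kappa<4(\rho/2)$ columns, so the call in Line 6 is valid. The matrix $G_2N_1$ has type $(1,w')$ with $|w'|\le|s'|$. Its number of columns exceeds its number of rows by $\kappa$, and its kernel is isomorphic to that of $G$, which has rank $\kappa$. So it has full row rank, and the call in Line 7 is valid.

By Lemma 2.3, Line 8 returns a kernel basis and the pivots of $F$. The product $N_1N_2$ has type $(s',w'')$, equivalently $(t_J,w''+\sigma)$. Hence the returned basis has type $(s,w)$ for $w=(w''+\sigma,t_Z)$. The tuple $w''$ has $\kappa$ entries and $|w''|\le|w'|\le|s'|$, so Eq. (1) gives $|w|\le|s|$.

Line 2 costs $O(\rho^\omega\sigma^{\omega/2})=O((\rho D)^{\omega/2})$. The four products in Lines 3, 7 and 8 have the same cost by Lemma 2.1, since $|t|\le D+r\sigma\le2D$ and the other tuples involved have sum at most $D$. The total cost thus satisfies

$$C(\rho)\le2\,C(\rho/2)+O((\rho D)^{\omega/2}),\qquad C(1)\in O(D^{\omega/2}).$$

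Since $\omega/2>1$, this gives $C(\rho)\in O((\rho D)^{\omega/2})$. ∎

## 3 Krylov basis via elimination

### 3.1 Finding the maximal indices

Let $R$ be the $m\times m$ identity matrix with its rows in reverse order, and consider the nonsingular matrix

$$M=\begin{bmatrix}xI_n-A&-U\\0&R\end{bmatrix}.$$

The following lemma restates the classical link with triangular forms in terms of pivots.

**Lemma 3.1.** *For $1\le j\le m$, the $j$th maximal index is the degree of the pivot of $M$ in row $n+m+1-j$.*

*Proof.* Let $\mathcal O_j=\operatorname{Orb}(A,[u_1\ \cdots\ u_j])$, with $\mathcal O_0=0$. Let $f_j$ generate the nonzero ideal $\{f\in\mathbb F[x]: f(A)u_j\in\mathcal O_{j-1}\}$, and put $d_j=\deg f_j$.

We first check that $d$ is the tuple of maximal indices. The map $f\mapsto f(A)u_j$ induces an isomorphism $\mathbb F[x]/(f_j)\simeq\mathcal O_j/\mathcal O_{j-1}$. So, for every $j$, the first $j$ blocks of $K_d(A,U)$ form a basis of $\mathcal O_j$. A tuple that agrees with $d$ before position $j$ and is larger at $j$ puts more than $\dim\mathcal O_j$ columns in $\mathcal O_j$, and cannot give a basis.

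Next, $x^iu-A^iu$ lies in $(xI-A)\mathbb F[x]^n$ for all $i\ge0$ and $u\in\mathbb F^n$. This module contains no nonzero constant vector, because multiplication by $xI-A$ raises degrees. Hence, for $p\in\mathbb F[x]^m$,

$$Up\in(xI-A)\mathbb F[x]^n\iff p_1(A)u_1+\dots+p_m(A)u_m=0. \tag{2}$$

Row $n+m+1-j$ of $M$ maps $\left[\begin{smallmatrix}q\\p\end{smallmatrix}\right]$ to $p_j$. The rows above it vanish on this vector exactly when $(xI-A)q=Up$ and $p_{j+1}=\dots=p_m=0$. By Eq. (2), the possible values of $p_j$ are those with $p_j(A)u_j\in\mathcal O_{j-1}$. So the pivot is $f_j$. ∎

### 3.2 Finding the iterates

Now let $d\in\mathbb N^m$ be arbitrary. The iterates of $u_j$ are the coefficients of column $n+j$ of the power series

$$W=(I_n-xA)^{-1}[\,I_n\ \ U\,]=[\,I_n\ \ 0\,]\begin{bmatrix}I_n-xA&-U\\0&I_m\end{bmatrix}^{-1}. \tag{3}$$

The algorithm maintains a fraction $ST^{-1}=W_{*,J}$ for a shrinking set $J$ of columns. The rows of $T$, and thus the columns of $ST^{-1}$, are labelled by the elements of $J$.

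> **Algorithm 2.** $\mathtt{Iterates}(A,U,d)$
>
> **Input:** $A\in\mathbb F^{n\times n}$, $U\in\mathbb F^{n\times m}$, $d\in\mathbb N^m$.
>
> **Output:** $K_d(A,U)$.
>
> 1. Let $D$ be the least power of two with $D\ge2\max(n+m,|d|)$.
> 2. Set $e\leftarrow(0,\dots,0,d_1,\dots,d_m)\in\mathbb N^{n+m}$ and $J\leftarrow\{1,\dots,n+m\}$.
> 3. Set $S\leftarrow[I_n\ \ 0]$, $\ T\leftarrow\left[\begin{smallmatrix}I_n-xA&-U\\0&I_m\end{smallmatrix}\right]$, $\ s\leftarrow(2,\dots,2)$.
> 4. For $k=1,2,4,\dots$ while $k\le\max e$:
>    * (a) $J'\leftarrow\{j:e_j\ge k\}$.
>    * (b) $(N,w,h)\leftarrow\mathtt{Eliminate}_D(T_{J\setminus J',*},\ s,\ D/k)$.
>    * (c) $S\leftarrow SN$, $\ T\leftarrow T_{J',*}N$, $\ s\leftarrow w$, $\ J\leftarrow J'$.
>    * (d) Compute $ST^{-1}\bmod x^{2k}$. For each $j\in J$ with $e_j<2k$, store the first $e_j$ coefficients of column $j$.
> 5. Return the stored vectors, ordered by $j$ and then by degree.

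**Proposition 3.2.** *Algorithm 2 returns $K_d(A,U)$ and takes $O((n+m+|d|)^\omega)$ operations.*

*Proof.* We claim that the loop preserves the following invariant:

* $T$ is square, $T(0)$ is invertible, and $S=W_{*,J}T$;
* $S$ and $T$ have type $(1,s)$, with $s$ positive and $|s|\le D$.

It holds initially by Eq. (3). Consider the iteration with parameter $k$, and put $\rho=D/k$. At its start, $\#J=n+m$ if $k=1$, and $\#J\le|d|/(k/2)$ otherwise. In both cases $\#J\le\rho$. The rows of $T$ are independent, so the call in (b) is valid, and $N$ has $\#J'$ columns. The second part of the invariant is preserved by Proposition 2.4.

Let $T'=T_{J',*}N$, which is square. The rows of $TN$ outside $J'$ are zero, so

$$SN=W_{*,J}\,TN=W_{*,J'}\,T'.$$

Suppose $T'(0)v=0$ for a constant vector $v$. Then $T(0)N(0)v=0$, so $N(0)v=0$. Thus $Nv/x$ is a polynomial vector in the kernel of $T_{J\setminus J',*}$, and equals $Ny$ for some polynomial vector $y$. This forces $v=xy$, hence $v=0$. So $T'(0)$ is invertible, and the claim is proved.

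Step (d) therefore computes $W_{*,J}\bmod x^{2k}$. Every nonzero $e_j$ lies in exactly one of the intervals $[k,2k)$, so the output is correct.

For the cost, cut the $n\le k\rho$ rows of $S$ into $k$ slices of at most $\rho$ rows. An iteration then consists of one call to Algorithm 1, $k+1$ products covered by Lemma 2.1, and one inversion and $k$ products modulo $x^{2k}$ covered by (F2). Each of these costs $O((\rho D)^{\omega/2})=O(D^\omega k^{-\omega/2})$. As $\omega>2$, the total is

$$O\Big(D^\omega\sum_{k=1,2,4,\dots}k^{1-\omega/2}\Big)=O(D^\omega).\qquad ∎$$

### 3.3 The maximal Krylov basis

**Theorem 3.3.** *Let $\mathbb F$ be a field and $\omega>2$ a feasible exponent for matrix multiplication over $\mathbb F$. Given $A\in\mathbb F^{n\times n}$ and $U\in\mathbb F^{n\times m}$ with $m\in O(n)$, the maximal indices and the maximal Krylov basis of $\operatorname{Orb}(A,U)$ can be computed deterministically in $O(n^\omega)$ operations in $\mathbb F$.*

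*Proof.* Let $D$ be the least power of two with $D\ge2(n+m)$. By Proposition 2.4, the call $\mathtt{Eliminate}_D(M,(2,\dots,2),D)$ returns the pivots of $M$ in $O(D^\omega)=O(n^\omega)$ operations. Their degrees give the maximal indices $d$ by Lemma 3.1. Since $|d|\le n$, Proposition 3.2 gives $K_d(A,U)$ in $O(n^\omega)$ further operations. ∎

## 4 Characteristic polynomial and normal forms

*Characteristic polynomial.* The pivots of a nonsingular lower triangular matrix are its diagonal entries. Any nonsingular polynomial matrix can be made lower triangular by unimodular column operations. By Lemma 2.3(1), its determinant is therefore the product of its pivots, up to a nonzero constant. One call to Algorithm 1 on $xI-A$ thus gives the characteristic polynomial in $O(n^\omega)$ operations, which reproves [10, Thm. 1.1].

*Kalman form.* Let $m\in O(n)$, and let $K\in\mathbb F^{n\times\nu}$ be the maximal Krylov basis. The column rank profile of $[K\ \ I_n]$ completes $K$ to an invertible matrix $P$. Then $P^{-1}AP$ is block upper triangular with a leading $\nu\times\nu$ block, and $P^{-1}U$ vanishes below row $\nu$. This controllability form costs $O(n^\omega)$ operations.

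*Frobenius form.* According to [11, Sec. 5.1], Storjohann's deterministic algorithm [13] for the Frobenius form with a transformation matrix amounts to $O(\log\log n)$ maximal Krylov basis computations and $O(n^\omega)$ other operations. Granting that accounting, which we do not rederive, Theorem 3.3 lowers the bound $O(n^\omega(\log\log n)^2)$ of [11] to $O(n^\omega\log\log n)$.

## 5 The two polynomial matrix subroutines

### 5.1 Product with unbalanced degrees

Such products are handled in [18, Sec. 3.6] through logarithmically many balanced products. We use the same device of cutting columns into pieces, but arrange it so that one balanced product is enough.

*Proof of Lemma 2.1.* Let $\sigma=D/\rho$. Let $E_s$ be the block diagonal matrix whose $j$th block is the column

$$\big(1,\ x^\sigma,\ \dots,\ x^{(\lceil s_j/\sigma\rceil-1)\sigma}\big)^{\mathsf T}.$$

It has type $(1,s)$ and at most $4\rho+|s|/\sigma\le6\rho$ rows. Define $E_t$ in the same way.

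Cutting each column of $F$ into pieces of $\sigma$ coefficients gives $F=\bar FE_s$ with $\deg\bar F<\sigma$. The matrix $E_sG$ has type $(1,t)$, so likewise $E_sG=\bar GE_t$ with $\deg\bar G<\sigma$. No arithmetic has been needed so far, as the rows of $E_sG$ are rows of $G$ multiplied by powers of $x$. Now

$$FG=(\bar F\bar G)\,E_t .$$

By (F2), the product $\bar F\bar G$ costs $O(\rho^\omega\sigma^{\omega/2})=O((\rho D)^{\omega/2})$. Multiplying by $E_t$ takes $O(\rho^2\sigma)=O(\rho D)$ additions. ∎

### 5.2 Cancelling leading coefficients

We describe $\sigma$ rounds of cancellation, and then group them by divide and conquer as in [1, 4].

*Proof of Lemma 2.2.* Start from $F_0=F$ and $t^{(0)}=s$. Round $k$ receives $F_{k-1}$ of type $(k,a)$, where $a=t^{(k-1)}$. It produces $F_k=F_{k-1}V_k$ of type $(k+1,b)$, where $b=t^{(k)}$.

*One round.* Let $L\in\mathbb F^{r\times c}$ have as column $j$ the coefficient of $x^{a_j-k}$ in column $j$ of $F_{k-1}$. Order the columns by nondecreasing $a_j$, and let $B$ be the column rank profile of $L$ in that order. For $j\notin B$, (F1) gives

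$$L_{*,j}=\sum_{i\in B,\ a_i\le a_j}\lambda_{ij}L_{*,i}.$$

* For $j\notin B$, subtract from column $j$ of $F_{k-1}$ each of these columns $i$ multiplied by $\lambda_{ij}x^{a_j-a_i}$, and set $b_j=a_j$.
* For $j\in B$, leave column $j$ unchanged and set $b_j=a_j+1$.

In both cases the new column $j$ has degree at most $b_j-k-1$. The matrix $V_k$ of these elementary operations is unimodular of type $(a,b)$. Also $b\ge a$ and $|b|=|a|+\#B\le|a|+r$. Hence $V=V_1\cdots V_\sigma$ and $t=t^{(\sigma)}$ have all the required properties.

*Grouping the rounds.* The *reversal* of a matrix $X=(X_{ij})$ of a given type $(a,b)$ is the polynomial matrix $\hat X$ with entries $x^{b_j-a_i}X_{ij}(1/x)$. Passing between $X$ and $\hat X$ takes no arithmetic, and reversal respects products of composable types. For the types above,

$$L=\hat F_{k-1}(0),\qquad \deg\hat V_k\le1,\qquad \hat F_k=\hat F_{k-1}\hat V_k/x .$$

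Indeed, the nonzero entries of $\hat V_k$ are $1$, $x$ and the constants $-\lambda_{ij}$. The division by $x$ occurs because $F_k$ is given type $(k+1,b)$ instead of $(k,b)$.

It follows that the $\ell$ rounds after round $k$ depend only on $t^{(k)}$ and $\hat F_k\bmod x^\ell$. We can therefore compute $t$ and $\hat V=\hat V_1\cdots\hat V_\sigma$ from $s$ and $\hat F_0\bmod x^\sigma$ recursively. For $\sigma=1$, this costs $O(\rho^\omega)$ by (F1). For $\sigma>1$:

1. From $s$ and $\hat F_0\bmod x^{\sigma/2}$, compute $t^{(\sigma/2)}$ and $P_1=\hat V_1\cdots\hat V_{\sigma/2}$ recursively.
2. Compute $\hat F_{\sigma/2}\bmod x^{\sigma/2}=(\hat F_0P_1\bmod x^\sigma)/x^{\sigma/2}$.
3. From this and $t^{(\sigma/2)}$, compute $t$ and $P_2=\hat V_{\sigma/2+1}\cdots\hat V_\sigma$ recursively.
4. Return $t$ and $P_1P_2$.

Both products involve matrices of degree at most $\sigma$. By (F2), the cost satisfies $C(\sigma)\le2C(\sigma/2)+O(\rho^\omega\sigma^{\omega/2})$. Since $\omega/2>1$, it is in $O(\rho^\omega\sigma^{\omega/2})$. ∎
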